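# The Implicit Bias of Composed Optimizer Geometries: Sparse for Every Finite $p$, Dense for Sign Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The HORST optimizer promotes sparsity by applying an entropic mirror map after a steepest descent step. Its analysis treats integer $L_p$ norms and leaves the sign descent limit $p=\infty$ open. We determine the implicit bias for every $p\in(1,\infty]$, for the entropy, the hyperbolic entropy and the metric of HORST itself. For finite $p$, every trajectory on separable data converges in direction to a global $L_1$ max-margin solution, with no genericity or uniqueness assumption. Each weight grows as an explicit power of the norm, and this gives the exact rate of margin convergence. The same holds in discrete time with decaying steps. For $p=\infty$ the $L_1$ bias fails. With the hyperbolic entropy, $K$ generic samples and $n$ features, the limit has at least $n-K+1$ nonzero weights, against at most $K$ for finite $p$.

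## 1 Introduction

Adaptive optimizers favor weights of similar magnitude, while pruning works best when a few weights carry most of the mass. Jacobs, Jain and Burkholz (2026) reconcile the two by composing a steepest descent operator with an entropic mirror operator. Their main theorem states that, for the entropy and integer $p\ge2$, the composed flow converges in direction to a KKT point of the $L_1$ max-margin problem. They ask whether this bias survives as $p\to\infty$ and the smoothing parameter $\gamma$ of the hyperbolic entropy tends to zero. That regime is the one closest to Adam.

Their argument writes each weight as a product of $p$ factors and applies a theorem of Tsilivis et al. (2025). This controls limit points of trajectories that already fit the data, and it gives stationarity for the factorized problem. Such stationarity imposes no condition on weights that vanish in the limit. For the single sample $yx=(1,2)$, the suboptimal direction $(1,0)$ is stationary. Convergence to an $L_1$ solution therefore needs a further argument, even for integer $p$.

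The difficulty is that the steepest step is nonlinear in the gradient when $p\neq2$. The average step is not determined by the average gradient, so oscillations could keep a useful weight small forever. We show that they cannot do so in the flow, and that they can with a constant step size.

**Contributions:**

- We prove convergence in direction to a global $L_1$ max-margin solution for all real $p\in(1,\infty)$ and a class of entropic mirror maps (Theorem 4.1).
- We find the growth exponent of every weight and the exact margin rate. The rate degenerates as $p\to\infty$ (Theorem 4.1).
- We answer the open question negatively. At $p=\infty$ the limit solves a weighted $L_\infty$ problem and is generically dense (Theorem 4.2, Corollary 4.3).
- We extend the finite-$p$ result to discrete updates with decaying steps, and show that constant steps can fail for every $p\ne2$ (§5).

## 2 Related work

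**Steepest descent.** Gradient descent maximizes the $L_2$ margin of linear classifiers (Soudry et al., 2018), and steepest descent maximizes the margin of its own norm (Gunasekar et al., 2018). For homogeneous networks, Lyu and Li (2020) and Tsilivis et al. (2025) obtain KKT conditions, and Gronich and Vardi (2026) add momentum. Such KKT points need not be even locally optimal (Vardi et al., 2022). Jacobs, Zhou and Burkholz (2026) introduce steepest mirror flows and give an $L_\infty$ KKT description of sign descent on diagonal networks.

**Mirror descent.** The case $p=2$ is ordinary mirror flow, where the $L_1$ bias of the hyperbolic entropy is known. Moroshko et al. (2020) study it through diagonal networks, and Pesme et al. (2024) prove it when the maximizer is unique. Jacobs and Montúfar (2026) give a KKT statement for homogeneous networks. Directional convergence of gradient flow on homogeneous networks is due to Ji and Telgarsky (2020). Yang et al. (2026) obtain rates for normalized mirror descent with momentum and homogeneous potentials of degree at least two. The mirror descent results all use an update that is linear in the gradient up to a scalar. We know of no earlier proof of Theorem 4.1(i) for $p\ne2$, and no earlier version of parts (ii) and (iii) even for $p=2$.

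**Tools.** Our induction over scales resembles the treatment of degenerate data by Soudry et al. (2018). Lemma A.1 uses the exchange argument behind proximity theorems for separable convex programs (Hochbaum and Shanthikumar, 1990). Lemma A.2 is an error bound in the spirit of Hoffman (1952). Differentiating a dual objective along the trajectory follows Ji and Telgarsky (2021). The lexicographic minimum in Definition 3.3 is a form of the strict Chebyshev approximation of Rice (1962).

## 3 Entropic operators and their margin problem

**Setting.** Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ for $i\in[K]$. Put $z_i=y_ix_i$, and let $Z$ have rows $z_i$. For the loss $\mathcal L(\theta)=\sum_i e^{-\langle z_i,\theta\rangle}$, define

$$F=-\log\mathcal L,\qquad \pi_i(\theta)=e^{F(\theta)-\langle z_i,\theta\rangle},\qquad g(\theta)=\nabla F(\theta)=Z^\top\pi(\theta).$$

The vector $\pi$ lies in the probability simplex $\Delta$, so $g$ lies in the polytope $\mathcal C=Z^\top\Delta$.

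**Definition 3.1 (Entropic metric).** A separable mirror map with inverse Hessian $\operatorname{diag}(h(\theta_j))$ is *entropic* if $h$ is $1$-Lipschitz, $h(x)-|x|$ is nonnegative and bounded, and either $h>0$ everywhere or $h(x)=|x|$.

**Example 3.2.** The entropy has $h(x)=|x|$, and the hyperbolic entropy has $h(x)=\sqrt{x^2+\gamma^2}$. The alternating scheme of HORST has $h(x)=|x|+1/\alpha$ (see §5).

**Reachable signs.** If $h>0$, the initialization is arbitrary. We then set $\mathcal O=\mathbb R^n$ and $[g]_j=|g_j|$.

If $h=|x|$, we assume that $\theta_0$ has no zero entry. The signs $\sigma_j=\operatorname{sign}\theta_{0,j}$ never change, and we set $\mathcal O=\{v:\sigma_jv_j\ge0\ \forall j\}$ and $[g]_j=\max(\sigma_jg_j,0)$. This restriction is necessary. For $z_1=(1,-2)$ and $\theta_0=(1,1)$, the entropy flow cannot approach the unrestricted solution $(0,-1/2)$.

The margin problem is

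$$\min_{v\in\mathcal O}\|v\|_1\quad\text{such that}\quad\langle z_i,v\rangle\ge1\ \text{ for all } i\in[K].\tag{1}$$

Our only assumption on the data is that (1) is feasible. Write its value as $1/m^*$, so that $m^*>0$ is the maximal $L_1$ margin. Weak duality reads

$$\min_i\langle z_i,v\rangle\le\langle g,v\rangle\le\sum_j[g]_j|v_j|\qquad(g\in\mathcal C,\ v\in\mathcal O).\tag{2}$$

In particular $\max_j[g]_j\ge m^*$ on $\mathcal C$, and $0\notin\mathcal C$.

**Definition 3.3 (Dual profile).** Let $\rho$ be the element of $\{[g]:g\in\mathcal C\}$ whose decreasing rearrangement is lexicographically smallest.

Thus $\rho$ minimizes the largest entry, then the second largest, and so on. It depends only on $Z$ and $\mathcal O$. The proof of Theorem 4.1 shows that it is unique and that $\max_j\rho_j=m^*$.

**The composed flow.** For $1<p<\infty$, let $1/p+1/q=1$ and $\psi(x)=\operatorname{sign}(x)|x|^{q-1}$. We study

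$$\dot\theta_j=h(\theta_j)\,\psi(g_j(\theta)).\tag{3}$$

This vector field differs from that of Jacobs, Jain and Burkholz by a positive continuous scalar factor, so their maximal solutions trace the same curves. For $p=\infty$ we study

$$\dot\theta_j\in h(\theta_j)\operatorname{Sign}(g_j(\theta)),\qquad\operatorname{Sign}(0)=[-1,1].\tag{4}$$

Both have global solutions by linear growth. Solutions need not be unique, and our statements hold for all of them.

## 4 Characterization of the implicit bias

**Finite $p$.** Set

$$\nu_j=(\rho_j/m^*)^{1/(p-1)}\in[0,1].$$

Let $\nu$ be the largest $\nu_j$ below $1$, with $\nu=0$ if there is none.

**Theorem 4.1.** *Let $1<p<\infty$, let $h$ be entropic, and let (1) be feasible. Every solution of (3) has $\|\theta_t\|_1\to\infty$ and satisfies the following.*

*(i) (Global optimality.) There are $\bar\theta$ and $\kappa>0$ with $\theta_t/\|\theta_t\|_1=\bar\theta+O(\|\theta_t\|_1^{-\kappa})$. The vector $\bar\theta/m^*$ is a global minimizer of (1). Its support is $\{j:\rho_j=m^*\}$, which contains the support of every minimizer.*

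*(ii) (Growth of each weight.) If $\nu_j>0$, then $\theta_{t,j}/\|\theta_t\|_1^{\nu_j}$ has a finite nonzero limit. If $\nu_j=0$, then $|\theta_{t,j}|\le\|\theta_t\|_1^{o(1)}$.*

*(iii) (Exact margin rate.) If $\nu>0$, then*

$$m^*-\frac{\min_i\langle z_i,\theta_t\rangle}{\|\theta_t\|_1}=\Theta\big(\|\theta_t\|_1^{-(1-\nu)}\big).$$

*If $\nu=0$, this gap is at most $\|\theta_t\|_1^{-1+o(1)}$.*

*Proof.* We show that the gradient converges on the fastest-growing weights. Fixing those gradient entries leaves a problem of the same type for the other weights, and we repeat. The limiting gradient is a dual certificate for (1). The full proof is in Appendix B. $\square$

Suppose that $\nu>0$, and let $m_2$ be the largest entry of $\rho$ below $m^*$. Then $1-\nu\sim\log(m^*/m_2)/p$ as $p\to\infty$. The $L_1$ bias is therefore present for every finite $p$, but its rate exponent tends to zero.

**Sign descent.** At the endpoint the bias changes. Write $\|\cdot\|_0$ for the number of nonzero entries, and put $s(Z)=\min_{g\in\mathcal C}\|[g]\|_0$.

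**Theorem 4.2.** *Let $h$ be entropic and let (1) be feasible. For every solution of (4), $e^{-t}\theta_t$ converges to a vector $w$ that separates the data. This vector maximizes $\min_i\langle z_i,v\rangle$ over*

$$\{v\in\mathcal O:\ |v_j|\le|w_j|\ \text{ whenever } w_j\ne0\},$$

*and $\|w\|_0\ge s(Z)$.*

*Proof.* The function $F(\theta_t)-e^t\min_i\langle z_i,w\rangle$ is increasing and bounded. Its derivative controls all violations of the optimality conditions. See Appendix B. $\square$

The limit is thus optimal for a weighted $L_\infty$ constraint in which its zero coordinates are left free. A weight can vanish only if allowing it to grow would not improve the margin.

**Corollary 4.3.** *Let $(x_1,\dots,x_K)$ have a joint density, let the labels be arbitrary, and let $n\ge2K$. Almost surely the following hold for every initialization.*

*(i) For finite $p$, whenever (1) is feasible, the limit direction has at most $K$ nonzero entries.*

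*(ii) For $p=\infty$ and $h>0$, it has at least $n-K+1$ nonzero entries, and so is not an $L_1$ max-margin direction.*

*For $h=|x|$, fixed $\theta_0$ and standard Gaussian $Z$, we have $\mathbb E\,s(Z)\ge n/2-C\sqrt{nK}$ with an absolute constant $C$.*

*Proof.* Almost surely, for all labels, the matrix $(Z_B^\top,\ s)$ is nonsingular for every set $B$ of $K+1$ columns and every sign vector $s$. Hence no $g\in\mathcal C$ has $K+1$ entries of modulus $m^*$. Theorem 4.1(i) gives (i), and also shows that every minimizer of (1) has at most $K$ nonzero entries.

Almost surely all $K\times K$ minors of $Z$ are nonzero. Then the data are separable and each $g\in\mathcal C$ has at most $K-1$ zeros. Theorem 4.2 gives (ii).

Finally, for $h=|x|$, the number $\|[Z^\top\pi]\|_0$ counts the signed columns $\sigma_jZ_{\cdot j}$ in an open half-space through the origin. These half-spaces have Gaussian measure $1/2$ and VC dimension $K$. For $n$ independent samples, the expected uniform deviation of empirical frequencies over such a class is at most $C\sqrt{K/n}$ (Vershynin, 2018, Theorem 8.3.23). $\square$

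So the $L_1$ bias fails at $p=\infty$ for every $\gamma>0$, and also at $\gamma=0$.

## 5 Discrete updates

Let $S_p(g)=\psi(g)/\|g\|_q^{q-1}$ be the normalized steepest step. Consider iterations of the form

$$\theta_{k+1,j}=\theta_{k,j}+\eta_k\,h(\theta_{k,j})\big(S_p(g(\theta_k))_j+O(\eta_k)\big).\tag{5}$$

The implied constant is uniform in $k$. When $h=|x|$, we require the update to preserve signs.

This covers the plain composed step and the exponential update. It also covers HORST without weight decay or extra regularization, with $S_p$ in place of Adam and learning rate $\eta_k/\alpha$:

$$\theta_{k+\frac12}=\theta_k+\tfrac{\eta_k}{\alpha}S_p(g(\theta_k)),\qquad\theta_{k+1}=\theta_{k+\frac12}\exp\big(\eta_k\operatorname{sign}(\theta_{k+\frac12})\,S_p(g(\theta_k))\big).$$

Expanding the exponential gives (5) with $h(x)=|x|+1/\alpha$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, let $\eta_k=\eta/(k+1)$ with $0<\eta<1$. Then all conclusions of Theorem 4.1 hold for the iterates (5).*

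Some condition on the steps is necessary.

**Proposition 5.2.** *Let $p\in(1,\infty)\setminus\{2\}$ and $\eta>0$. There is a dataset with $K=2$ and $n=3$, and an open set of positive initializations, for which the iteration $\theta_{k+1}=\theta_k\exp(\eta S_p(g(\theta_k)))$ does not approach the solution of (1) in direction.*

Both proofs are in Appendix B.

## 6 Toy illustration

Take one sample $z$ with positive, distinct entries, and use the hyperbolic entropy. Then $g\equiv z$ and

$$\theta_{t,j}=\gamma\sinh\big(\operatorname{arcsinh}(\theta_{0,j}/\gamma)+t\,z_j^{1/(p-1)}\big).$$

For finite $p$ the largest feature dominates, with the exponents of Theorem 4.1 and $\rho=z$. For $p=\infty$ all weights grow at the same rate, and

$$w_j=\tfrac12\Big(\theta_{0,j}+\sqrt{\theta_{0,j}^2+\gamma^2}\Big).$$

From $\theta_0=0$ the limit direction is $(1,\dots,1)$ for every $\gamma$. From a positive $\theta_0$, letting $\gamma\to0$ returns the initial direction. The limits $p\to\infty$ and $t\to\infty$ do not commute.

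## 7 Conclusion and future work

An entropic mirror map turns every $L_p$ steepest flow with $1<p<\infty$ into a global $L_1$ margin maximizer, at a rate set by the dual profile. It does not do so for the sign flow, which discards the gradient magnitudes that select the sparse solution.

These results concern linear models, full gradients and no weight decay, so they do not contradict the reported experiments with Adam. They show that those gains cannot be explained by the sign limit alone. Adam's moment estimates, weight decay and gradient noise remain to be analyzed, as do step schedules between $1/k$ and a constant.

## References

- E. Gronich, G. Vardi (2026). The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro (2018). Characterizing implicit bias in terms of optimization geometry. arXiv:1802.08246.
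- D. Hochbaum, J. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *J. ACM* 37.
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- T. Jacobs, R. Jain, R. Burkholz (2026). HORST: Composing optimizer geometries for sparse transformer training. arXiv:2605.21104.
- T. Jacobs, G. Montúfar (2026). Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458.
- T. Jacobs, C. Zhou, R. Burkholz (2026). Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064.
- Z. Ji, M. Telgarsky (2020). Directional convergence and alignment in deep learning. arXiv:2006.06657.
- Z. Ji, M. Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. arXiv:1906.05890.
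- E. Moroshko, S. Gunasekar, B. Woodworth, J. Lee, N. Srebro, D. Soudry (2020). Implicit bias in deep linear classification: initialization scale vs training accuracy. arXiv:2007.06738.
- S. Pesme, R.-A. Dragomir, N. Flammarion (2024). Implicit bias of mirror flow on separable data. arXiv:2406.12763.
- J. Rice (1962). Tchebycheff approximation in a compact metric space. *Bull. AMS* 68.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- N. Tsilivis, E. Gronich, J. Kempe, G. Vardi (2025). Flavors of margin: implicit bias of steepest descent in homogeneous neural networks. arXiv:2410.22069.
- G. Vardi, O. Shamir, N. Srebro (2022). On margin maximization in linear and ReLU networks. arXiv:2110.02732.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Y. Yang, G. Huang, X. Wu, S. Li (2026). The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387.

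## A Preliminaries

The constants $C,\kappa>0$ may change between occurrences and never depend on time. Differential relations hold almost everywhere.

**Gibbs weights.** Let $H(\pi)=-\sum_i\pi_i\log\pi_i\in[0,\log K]$. The Gibbs variational principle states that

$$F(\theta)=\min_{\pi\in\Delta}\{\langle Z^\top\pi,\theta\rangle-H(\pi)\},$$

with minimizer $\pi(\theta)$. Also $F\le\min_i\langle z_i,\theta\rangle\le\langle g,\theta\rangle\le F+\log K$.

For a matrix $A$, a vector $a\in\mathbb R^K$ and $b\in A\Delta$, let $P_A(a,b)$ be the unique minimizer of $\langle a,\pi\rangle-H(\pi)$ on the slice $\{\pi\in\Delta:A\pi=b\}$.

**Lemma A.1.** *We have $\|P_A(a,b)-P_A(a',b')\|\le C(\|a-a'\|+\|b-b'\|)$, where $C$ depends only on $A$.*

*Proof.* The bound in $a$ follows from strong convexity of $-H$ on $\Delta$.

For the bound in $b$, let $\pi=P_A(a,b)$, $\pi'=P_A(a,b')$ and $d=\pi'-\pi$. Let $Q$ be the closed cone of vectors $v$ with $\operatorname{sign}v_i\in\{0,\operatorname{sign}d_i\}$ for all $i$.

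Suppose that a nonzero $v\in Q$ has $Av=0$ and $\sum_iv_i=0$. Scale it so that $|v_i|\le|d_i|$ for all $i$. Then $\pi+v$ and $\pi'-v$ lie in the slices of $b$ and $b'$ respectively. For $\phi_i(x)=a_ix+x\log x$, convexity gives

$$\phi_i(\pi_i+v_i)+\phi_i(\pi_i'-v_i)\le\phi_i(\pi_i)+\phi_i(\pi_i').$$

Summing over $i$ contradicts uniqueness of the minimizers.

By compactness, $\|v\|\le C(\|Av\|+|\sum_iv_i|)$ on $Q$. There are only finitely many such cones, so $C$ depends only on $A$. Take $v=d$. $\square$

**Reduced objectives.** Let $S\subset[n]$ and $J=[n]\setminus S$. Let $c_S$ be such that $\Pi=\{\pi\in\Delta:(Z^\top\pi)_S=c_S\}$ is nonempty, and define

$$\tilde F(\theta_J)=\min_{\pi\in\Pi}\{\langle(Z^\top\pi)_J,\theta_J\rangle-H(\pi)\}.$$

Write $\tilde\pi$ for the minimizer and $\tilde g=Z^\top\tilde\pi$. By Danskin's theorem and Lemma A.1, $\tilde F$ is concave with Lipschitz gradient $\tilde g_J$.

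The true weights $\pi(\theta)$ minimize the same objective on the slice $(Z^\top\pi)_S=g_S(\theta)$, because the term involving $\theta_S$ is constant there. Lemma A.1 therefore gives, uniformly in $\theta$,

$$\|g-\tilde g\|\le C\|g_S-c_S\|.\tag{6}$$

**Lemma A.2.** *For each $c\in\mathbb R^n$ extending $c_S$, there are $\delta,C>0$ such that for all $\theta$,*

$$|\tilde F(\theta_J)-\langle c_J,\theta_J\rangle|\le C\Big(1+\|g_S-c_S\|\,\|\theta_J\|_1+\sum_{j\in J:\,|g_j-c_j|>\delta}|\theta_j|\Big).$$

*Proof.* For $I\subset[K]$ and $T\subset[n]$, consider the function

$$\pi\mapsto\max\big(\|\pi_{I^c}\|_\infty,\ \|(Z^\top\pi-c)_T\|_\infty\big)$$

on $\Delta$. Choose $\delta\in(0,1)$ smaller than every positive minimum of these finitely many functions.

If $\|g_S-c_S\|_\infty>\delta$, the claim holds because its left side is at most $C(1+\|\theta_J\|_1)$.

Otherwise take $I=\{i:\pi_i(\theta)>\delta\}$ and $T=\{j:|g_j-c_j|\le\delta\}\supset S$. The corresponding function is at most $\delta$ at $\pi(\theta)$, so it vanishes at some $\pi'$. Thus $\pi'\in\Pi$ is supported on $I$, and $g'=Z^\top\pi'$ equals $c$ on $T$.

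We have $\langle z_i,\theta\rangle=F-\log\pi_i(\theta)$. This is at least $F$ for all $i$, and at most $F+\log(1/\delta)$ for $i\in I$. Hence $\langle g',\theta\rangle\le\langle\tilde g,\theta\rangle+\log(1/\delta)$. The $S$-parts cancel because $g'_S=\tilde g_S$, which gives

$$\langle g'_J,\theta_J\rangle-\log(K/\delta)\le\tilde F(\theta_J)\le\langle g'_J,\theta_J\rangle.$$

The claim follows since $g'-c$ is bounded and vanishes on $T$. $\square$

**Lemma A.3.** *Let $\pi_t=P_A(Z\xi_t,b_t)$ be continuous in $t$, with $b_t\to b$. If $\min(|\xi_{t,j}|,|(Z^\top\pi_t)_j|)\to0$ for every $j$, then $\pi_t$ converges.*

*Proof.* Let $T_t=\{j:|(Z^\top\pi_t)_j|\le|\xi_{t,j}|\}$. The entries of $Z^\top\pi_t$ on $T_t$ tend to zero, as do the entries of $\xi_t$ off $T_t$.

The vector $\pi_t$ remains the minimizer on the smaller slice where $(Z^\top\pi)_{T_t}$ is also fixed at its current value. On that slice, the entries of $\xi_t$ on $T_t$ contribute only a constant.

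If a set $T$ occurs at arbitrarily large times, compactness shows that $\{\pi\in\Delta:A\pi=b,\ (Z^\top\pi)_T=0\}$ is nonempty. Let $\pi^T$ be its point of maximal entropy. Lemma A.1 gives $\|\pi_t-\pi^{T_t}\|\to0$. A continuous curve that approaches a finite set converges. $\square$

**Negligible errors.** Call a function $r\ge0$ *negligible* if $\int_t^{t+1}r=O(e^{-\kappa t})$ for some $\kappa>0$. This property is preserved by sums and by multiplication with locally bounded functions of size at most $e^{o(t)}$. By Jensen's inequality it is also preserved by powers in $(0,1]$.

**Lemma A.4.** *Let $r$ be negligible, and let $X$ and $E$ be locally Lipschitz.*

*(a) If $X\le e^{o(t)}$ and $\dot X\ge\kappa X-r$, then $X(t)\le\int_t^\infty r$.*

*(b) If $E\ge0$ is integrable and $\dot E\le CE+r$, then $E\to0$.*

*Proof.* For (a), integrate $\frac{d}{dt}(e^{-\kappa t}X)\ge-e^{-\kappa t}r$ from $t$ to infinity. For (b), integrate from $s$ to $t$ and average over $s\in[t-1,t]$. This gives $E(t)\le\int_{t-1}^t((1+C)E+r)$. $\square$

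## B Main results

To cover discrete time as well, we prove Theorem 4.1 for every locally Lipschitz curve satisfying

$$\dot\theta_j=h(\theta_j)\big(\psi(g_j)+e_j(t)\big),\qquad\|e(t)\|\le Ce^{-\kappa t}.\tag{7}$$

**Separating the scales.** Call $S\subset[n]$ *settled* at $c_S$ if $\|g_S(\theta_t)-c_S\|$ is negligible. The empty set is settled. For a settled set, $\Pi$ is nonempty by compactness. Put

$$J=[n]\setminus S,\qquad N=\|\theta_J\|_1,\qquad\varepsilon=\|g_S-c_S\|+\|e\|,\qquad\lambda=\limsup_{t\to\infty}\frac{\log(1+N)}{t}.$$

Then $\varepsilon$ is bounded and negligible. Also $0\le\lambda<\infty$, since $|\dot\theta_j|\le C(1+|\theta_j|)$. Below, $r$ denotes a negligible function that may change between occurrences.

**Lemma B.1.** *Suppose that $S$ is settled and $\lambda>0$. Let $m=\psi^{-1}(\lambda)$. There is a nonzero $v\in\mathbb R^J$ such that $e^{-\lambda t}\theta_J=v+O(e^{-\kappa t})$ and*

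$$\min_{\pi\in\Pi}\langle(Z^\top\pi)_J,v\rangle=m\|v\|_1.\tag{8}$$

*Moreover $S\cup\operatorname{supp}v$ is settled, with $c_j=m\operatorname{sign}v_j$ on $\operatorname{supp}v$.*

*Proof.* Let $s_j\in\{\pm1\}$ be the sign of $\theta_j$, with $s_j=1$ at zero. Define

$$G=\tilde F(\theta_J)-mN,\qquad D=\sum_{j\in J}|\theta_j|(s_jg_j-m)^2.$$

Since $m>0$, the quotient $(\psi(x)-\psi(m))/(x-m)$ extends to a positive continuous function of $x$. It therefore lies between two positive constants on compact sets. This is the step that fails for $p=\infty$.

Using (6), oddness of $\psi$ and $h(x)=|x|+O(1)$, we get

$$\begin{aligned}\dot G&=\sum_{j\in J}(\tilde g_j-ms_j)\dot\theta_j\\&=\sum_{j\in J}|\theta_j|(s_jg_j-m)\,\psi(s_jg_j)+O(1+\varepsilon N)\\&\ge\kappa D+\lambda\big(\langle g_J,\theta_J\rangle-mN\big)-C(1+\varepsilon N).\end{aligned}$$

Again by (6), $\langle g_J,\theta_J\rangle=\tilde F+O(1+\varepsilon N)$. Hence

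$$\dot G\ge\lambda G+\kappa D-C(1+\varepsilon N).\tag{9}$$

Apply Lemma A.2 with $c_J=ms$, for each of the finitely many sign vectors $s$. It gives $|G|\le C(1+\varepsilon N+D)$.

Set $X=e^{-\lambda t}G$ and $Y=e^{-\lambda t}D$. By the definition of $\lambda$, both $e^{-\lambda t}N$ and $|X|$ are at most $e^{o(t)}$. So $e^{-\lambda t}(1+\varepsilon N)$ is negligible, and the two estimates become

$$\dot X\ge\kappa Y-r,\qquad|X|\le CY+r.$$

Together they give $\dot X\ge\kappa|X|-r$. Lemma A.4(a) yields $X\le Ce^{-\kappa t}$. Integrating $\dot X\ge-\kappa X-r$ forward yields $X\ge-Ce^{-\kappa t}$. Integrating $\dot X\ge\kappa Y-r$ over $[t,t+1]$ now shows that $Y$ is negligible.

For $u_j=e^{-\lambda t}\theta_j$ with $j\in J$, equation (7) gives

$$|\dot u_j|\le|u_j|\,|\psi(s_jg_j)-\psi(m)|+r\le C|u_j|^{1/2}Y^{1/2}+r.$$

The right side is negligible, so $u=v+O(e^{-\kappa t})$ for some $v$. If $v=0$, then $N=O(e^{(\lambda-\kappa)t})$, contradicting the definition of $\lambda$.

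If $v_j\ne0$, then $|g_j-m\operatorname{sign}v_j|\le CY^{1/2}$ for large $t$. So $S\cup\operatorname{supp}v$ is settled. Finally, $X\to0$ and boundedness of $H$ give (8). $\square$

**Lemma B.2.** *Suppose that $S$ is settled and $\lambda=0$. Then $c_S$ extends to some $c\in\mathcal C$ with $[c]_j=0$ for all $j\in J$.*

*Proof.* Here $N\le e^{o(t)}$. By (6) and Hölder continuity of $\psi$ on compact sets,

$$\dot\theta_j=h(\theta_j)\psi(\tilde g_j)+O(r)\qquad(j\in J).$$

Let $E=\sum_{j\in J}h(\theta_j)|\tilde g_j|^q$. Then $\frac{d}{dt}\tilde F=E+O(r)$.

Lemma A.2 with $c_J=0$, together with (6), gives $\tilde F\le C(1+E)+r$. Thus $\frac{d}{dt}\tilde F\ge\kappa(\tilde F-C)-r$. By Lemma A.4(a), $\tilde F$ is bounded above along the curve. Hence $E$ is integrable.

Next, $|\frac{d}{dt}h(\theta_j)|\le Ch(\theta_j)$ and $\|\dot{\tilde g}\|\le C\|\dot\theta_J\|\le e^{o(t)}$. Therefore

$$\dot E\le CE+q\sum_{j\in J}h(\theta_j)\psi(\tilde g_j)\dot{\tilde g}_j\le CE+q\langle\dot\theta_J,\dot{\tilde g}_J\rangle+r\le CE+r.$$

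The last step uses that $\tilde g_J$ is the gradient of a concave function of $\theta_J$. Lemma A.4(b) gives $E\to0$, and so $|\theta_j||\tilde g_j|^q\to0$ for $j\in J$.

Apply Lemma A.3 to $\tilde\pi$, with $\xi=(0_S,\theta_J)$ and the constraints defining $\Pi$. It shows that $\tilde g$ converges to some $c\in\mathcal C$ extending $c_S$. Since $\|g-\tilde g\|$ is negligible,

$$\int_{\theta_{0,j}}^{\theta_{t,j}}\frac{dx}{h(x)}=\int_0^t(\psi(g_j)+e_j)=t\,\psi(c_j)+o(t)\qquad(j\in J).$$

If $h>0$, then $h(x)\ge\kappa(1+|x|)$. The left side is then $o(t)$, so $c_j=0$. If $h=|x|$, the left side equals $\sigma_j\log(\theta_{t,j}/\theta_{0,j})$, and $|\theta_{t,j}|\le e^{o(t)}$ forces $\sigma_jc_j\le0$. $\square$

**Proof of Theorem 4.1.** Start from $S=\emptyset$ and apply Lemma B.1 as long as $\lambda>0$. Each application enlarges $S$ and strictly decreases $\lambda$, so after at most $n$ steps Lemma B.2 applies.

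We obtain disjoint nonempty blocks $B_1,\dots,B_\ell$, levels $m_1>\dots>m_\ell>0$, vectors $v^1,\dots,v^\ell$ with these supports, and a point $c\in\mathcal C$. They satisfy:

- For $j\in B_l$, we have $[c]_j=m_l$ and $e^{-\psi(m_l)t}\theta_{t,j}\to v^l_j\ne0$.
- For all other $j$, we have $[c]_j=0$ and $|\theta_{t,j}|\le e^{o(t)}$.

Extended by zero, each $v^l$ lies in $\mathcal O$.

*Optimality.* Inequality (2) with $g=c$ shows that $\ell\ge1$ and $m^*\le m_1$. In the first step $\Pi=\Delta$, so (8) reads $\min_i\langle z_i,v^1\rangle=m_1\|v^1\|_1$. Hence $m_1=m^*$, and $\bar\theta=v^1/\|v^1\|_1$ is globally optimal.

The rate in (i) follows from Lemma B.1 and $\|\theta_t\|_1\sim\|v^1\|_1e^{\psi(m^*)t}$. By (2) with $g=c$, every minimizer is supported in $B_1$.

*The profile.* Suppose that $g\in\mathcal C$ and that the decreasing rearrangement of $[g]$ is lexicographically at most that of $[c]$. We show by induction that $g=c$ on each block.

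Assume this on $S=B_1\cup\dots\cup B_{l-1}$. Removing common entries does not change the lexicographic comparison, so $[g]_j\le m_l$ off $S$. By (8),

$$m_l\|v^l\|_1\le\langle g,v^l\rangle\le\sum_j[g]_j|v^l_j|\le m_l\|v^l\|_1.$$

Equality forces $g=c$ on $B_l$. After the last block, the same comparison gives $[g]_j=0$ for all remaining $j$.

Thus $\rho$ is unique and equals $[c]$. This completes (i). It also proves (ii), because $\psi(\rho_j)/\psi(m^*)=\nu_j$.

*The margin rate.* Put $N_2=\sum_{j\notin B_1}|\theta_j|$, and set $m_2=0$ if $\ell=1$. By (2),

$$m^*\|\theta\|_1-\min_i\langle z_i,\theta\rangle\ge(m^*-m_2)N_2.$$

With (ii), this is the lower bound in (iii).

For the upper bound, use the first step of the induction, where $S=\emptyset$, $\lambda=\psi(m^*)$ and $G=F-m^*\|\theta\|_1$. The left side above is at most $-G$. Let

$$\beta(t)=C_0\big(1+\max_{\tau\le t}N_2(\tau)\big).$$

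For large $C_0$, Lemma A.2 shows that $G<-\beta$ is possible only if $|s_jg_j-m^*|>\delta$ for some $j\in B_1$. At such large times $D\ge\kappa e^{\lambda t}$.

Here $G=o(e^{\lambda t})$ and $\varepsilon=\|e\|\to0$. So (9) gives $\dot G\ge\kappa e^{\lambda t}$ whenever $t$ is large and $G+\beta<0$. Since $\beta$ is nondecreasing, $G+\beta$ eventually becomes nonnegative and stays so.

By (ii), $\beta=O(\|\theta_t\|_1^\nu)$ if $\nu>0$, and $\beta\le\|\theta_t\|_1^{o(1)}$ otherwise. This proves (iii). $\square$

**Proof of Theorem 4.2.** Write $h_j=h(\theta_j)$. Since $h$ is $1$-Lipschitz, $\dot h_j\le|\dot\theta_j|\le h_j$. So $e^{-t}h_j$ is nonincreasing. As $h_j=|\theta_j|+O(1)$ and $\theta$ is continuous, $e^{-t}\theta_t$ converges to some $w\in\mathcal O$, and $h_j\ge e^t|w_j|$.

Let $a=\min_i\langle z_i,w\rangle=\lim e^{-t}F$. We have

$$\dot F=\sum_jh_j|g_j|\ge\langle g,\theta\rangle\ge F.$$

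Thus $e^{-t}F$ is nondecreasing, and $F-ae^t\le0$. The derivative of $F-ae^t$ is $E=\sum_jh_j|g_j|-ae^t$, which splits as

$$E=\sum_j(h_j-e^t|w_j|)|g_j|+e^t\sum_j(|w_jg_j|-w_jg_j)+e^t(\langle g,w\rangle-a).\tag{10}$$

Every term is nonnegative, so $E$ is integrable.

Almost everywhere on $\{g_j=0\}$ we have $\dot g_j=0$. Therefore $h_j\frac{d}{dt}|g_j|=\dot\theta_j\dot g_j$ almost everywhere. Concavity of $F$ gives $\dot E\le E+\langle\dot\theta,\dot g\rangle\le E$, and Lemma A.4(b) gives $E\to0$.

Let $c\in\mathcal C$ be a limit point of $g(\theta_t)$. By (10), $c_jw_j\ge0$ for all $j$, and $\langle c,w\rangle=a$. We claim that $[c]_j=0$ whenever $w_j=0$.

If $h>0$, the claim follows from the first sum in (10) and $\inf h>0$.

If $h=|x|$, put $\xi=\theta-e^tw$. Then $|\xi_j|=h_j-e^t|w_j|$, so $|\xi_j||g_j|\to0$. With $A=(Zw)^\top$, we have

$$\pi(\theta_t)=P_A\big(Z\xi_t,\langle g,w\rangle\big),\qquad\langle g,w\rangle\to a.$$

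Lemma A.3 shows that $g(\theta_t)\to c$. If $\sigma_jc_j>0$, then eventually $\frac{d}{dt}|\theta_j|=|\theta_j|$, and so $w_j\ne0$. This proves the claim.

It follows that $\|w\|_0\ge\|[c]\|_0\ge s(Z)$. Also $a=\sum_j[c]_j|w_j|>0$, because $[c]\ne0$. For any $v$ in the stated constraint set, (2) gives

$$\min_i\langle z_i,v\rangle\le\sum_j[c]_j|v_j|\le\sum_j[c]_j|w_j|=a.\qquad\square$$

**Proof of Theorem 5.1.** Let $b=\sup_x(h(x)-|x|)$. Since $\|S_p\|_\infty\le1$, each step multiplies $|\theta_{k,j}|+b$ by at most $1+\eta_k+C\eta_k^2$. Hence $\|\theta_k\|=O(k^\eta)$.

Put $t_0=0$ and $t_{k+1}=t_k+\eta_k/\|g(\theta_k)\|_q^{q-1}$. The norm $\|g\|_q$ is bounded above and away from zero on $\mathcal C$, so $t_k=\Theta(\log k)$. Let $\theta(t)$ be the piecewise linear curve with $\theta(t_k)=\theta_k$. On $[t_k,t_{k+1}]$,

$$\dot\theta_j=h(\theta_{k,j})\big(\psi(g_j(\theta_k))+O(\eta_k)\big).$$

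Both $h$ and $g$ are globally Lipschitz. On this interval we therefore have

$$h(\theta_j(t))=h(\theta_{k,j})(1+O(\eta_k)),\qquad\|g(\theta(t))-g(\theta_k)\|=O(k^{\eta-1}).$$

So for large $k$ the curve satisfies (7) with

$$\|e(t)\|=O\big(k^{-(1-\eta)\min(1,q-1)}\big)=O(e^{-\kappa t}).$$

The proof of Theorem 4.1 applies after shifting the initial time. $\square$

**Proof of Proposition 5.2.** Define $\zeta_0$ by $\psi(\zeta_0)=(\psi(1)+\psi(3))/2$. Since $\psi$ is strictly convex or strictly concave on $(0,\infty)$, we have $\zeta_0\ne2$. Choose $\zeta$ strictly between $2$ and $\zeta_0$, and take

$$z_1=(3,1,\zeta),\qquad z_2=(1,3,\zeta).$$

The unique optimal direction is $(0,0,1)$ if $\zeta>2$, and $(\frac12,\frac12,0)$ if $\zeta<2$.

Here $g(\theta_k)=(2-d_k,\,2+d_k,\,\zeta)$ with $d_k=\tanh(\theta_{k,1}-\theta_{k,2})$. The ratio $\chi_k=\log(\theta_{k,1}/\theta_{k,2})$ obeys $\chi_{k+1}=\chi_k-f(d_k)$, where $f$ is odd and Lipschitz on $[-1,1]$ and $\omega=f(1)>0$.

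Start with $|\chi_0-\omega/2|<\omega/8$ and $\theta_{0,1},\theta_{0,2}>M$. All gradient entries are at least $1$, so $\theta_{k,1},\theta_{k,2}\ge Me^{\kappa k}$ with $\kappa$ independent of $M$. As long as $|\chi_k-(-1)^k\omega/2|\le\omega/4$, we get

$$|d_k-(-1)^k|\le2\exp\big(-\omega Me^{\kappa k}/2\big).$$

The deviation $\chi_k-(-1)^k\omega/2$ changes in one step by at most a constant times this error. For large $M$, these changes sum to less than $\omega/8$. By induction the bound holds for all $k$, and $d_k-(-1)^k\to0$.

With $\eta'=\eta/\|z_1\|_q^{q-1}$, it follows that $k^{-1}\log\theta_{k,j}$ tends to $\eta'\psi(\zeta_0)$ for $j=1,2$, and to $\eta'\psi(\zeta)$ for $j=3$. So the third weight dominates if $\zeta_0<\zeta<2$, and it is asymptotically dominated if $2<\zeta<\zeta_0$. In both cases the iterates miss the optimal direction. $\square$
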